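# Stabilizers Determine Which Equivariant Distributions a Noise Can Represent

Claude

*Autonomous unpublished manuscript*

## Abstract

Lawrence, Portilheiro, Zhang and Kaba showed that, under a proper group action, every equivariant conditional distribution is an equivariant function of the input, an invariant seed, and a noise variable that breaks *all* symmetries of the input. They left partial symmetry breaking open. We extend their theorem to arbitrary equivariant noise. A noise represents a target if and only if its random stabilizer is stochastically dominated by that of the target. When domination fails, we find the exact least error, in total variation and in Wasserstein distance. This yields a least sufficient noise for every target, a random coset, and a characterization of the universal noises for every output space. The theorem needs only that the noisy input can be canonicalized, so it also covers inputs with non-compact stabilizers, where no inversion kernel exists. Finally, we drop canonicalization. The error formula then holds on bounded windows of the output, for all inputs and noises, if and only if the group is amenable.

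## 1 Introduction

An equivariant network can produce an output less symmetric than its input only if it also receives noise that breaks the symmetry. Consider a benzene ring with its six rotations, and the task of sampling one of its two alternating patterns of double bonds. A uniformly random rotation is enough, although it spends six values on a choice between two. A cheaper candidate is a random axis through two opposite atoms. It takes three values, so it still has more entropy than the target. Yet it is useless: the half-turn fixes every axis and exchanges the two patterns, so no equivariant function of the axis can output either of them.

The representation theorem of Lawrence et al. (2025) accounts for the success of the random rotation. It does not apply to noise that retains some symmetry, such as an axis, finitely many random bits on each node of a graph, or one Gaussian vector in space. Nor does it apply to an infinite lattice, whose symmetry group has no uniform distribution. This raises the question: *which conditional distributions can a given noise represent, and how close can it come to the others?*

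**Contributions.** We answer both parts with one quantity, the *Curie defect*, computed from the stabilizers of the noise and the target (Section 3). The theorem of Lawrence et al. is the case in which the noise is an inversion kernel. We then construct a least sufficient noise for each target, which settles the representation problem for partial symmetry breaking (Section 4), and characterize universal noise for a fixed output space (Section 5). In Section 6 we remove canonicalization and show that amenability is exactly what the error formula then requires of the group. Proofs are in Appendix A.

## 2 Background

**Preliminaries.** Throughout, $G$ is a locally compact, second countable Hausdorff group with left Haar measure $dg$, and $|A|$ is the measure of $A\subseteq G$. A *$G$-space* is a standard Borel space with a Borel action. All maps and probability kernels are Borel. We write $G_x$ for the stabilizer of $x$, $G_{x,y}=G_x\cap G_y$, and $\mathcal Y^K$ for the points of $\mathcal Y$ fixed by a subgroup $K$. The closed subgroups form a compact metrizable space $\mathrm{Sub}(G)$ in the Chabauty topology, in which inclusion is a closed relation. Total variation is $\mathrm{TV}(\alpha,\beta)=\sup_B|\alpha(B)-\beta(B)|$.

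Let $\mathcal X,\mathcal Y,\mathcal Z$ be the $G$-spaces of inputs, outputs and noise values. A kernel $\kappa$ from $\mathcal X$ to $\mathcal Y$ is *equivariant* if $\kappa_{gx}=g\kappa_x$ for all $g,x$. A *noise* is an equivariant kernel $\nu$ from $\mathcal X$ to $\mathcal Z$. A *model* is a map $f:\mathcal X\times\mathcal Z\times(0,1)\to\mathcal Y$ such that
$$f(gx,gz,u)=gf(x,z,u)\qquad\text{for all }g,x,z,u .$$
Its kernel $\kappa^f_x$ is the law of $f(x,Z,\epsilon)$, for independent $Z\sim\nu_x$ and $\epsilon\sim\mathrm{Unif}(0,1)$. This kernel is always equivariant.

We say that $\nu$ *represents* $\kappa$ if $\kappa=\kappa^f$ for some model. By the transfer theorem (Kallenberg, 2021), any pair $(X,Y)$ with conditional law $\kappa$ then satisfies $Y\overset{a.s.}{=}f(X,Z,\epsilon)$ on an extended probability space.

So that models can be defined everywhere, we assume that $\mathcal Y$ has a $G$-fixed point $0$. If it has none, we adjoin a dummy point, which an exact representation outputs with probability zero.

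**Curie's Principle.** Equivariant maps can only enlarge stabilizers (see Smidt et al., 2021). For a model, this says
$$G_{x,z}\subseteq G_{x,f(x,z,u)} .\tag{1}$$

**From equivariant functions to distributions.** A *canonicalization function* on a $G$-space is a map $\tau$ into $G$ for which $\gamma(x)=\tau(x)^{-1}x$ is invariant. The action on $\mathcal X$ is *proper* if some Borel $b>0$ has $\int b(gx)\,dg<\infty$ for all $x$ (Chiu and Bloem-Reddy, 2023). In that case stabilizers are compact and a canonicalization function exists. The *inversion kernel* $\tilde g\sim\mathrm{Unif}(G_x\tau(x))$ is then a noise with values in $G$ (Kallenberg, 2011).

In this language, the main theorem of Lawrence et al. (2025) states that, for proper actions, the inversion kernel represents every equivariant kernel. Their noise injection proposition extends this to noise on which $G$ acts freely.

## 3 Representation of equivariant distributions

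Equation (1) compares two random subgroups. Our main result says that this comparison is the only obstruction to representation.

**Definition 3.1 (Curie defect).** Let $\nu$ be a noise and $\kappa$ an equivariant kernel. With $Z\sim\nu_x$ and $Y\sim\kappa_x$, put
$$\Delta(x)=\sup_{\mathcal U}\ \big[\mathbb P(G_{x,Z}\in\mathcal U)-\mathbb P(G_{x,Y}\in\mathcal U)\big],$$
where $\mathcal U$ ranges over the Borel subsets of $\mathrm{Sub}(G)$ that are closed under passing to larger subgroups. When $\Delta(x)=0$ we say that $G_{x,Z}$ is *stochastically dominated* by $G_{x,Y}$, and write $G_{x,Z}\preceq G_{x,Y}$.

The function $\Delta$ is invariant. By Strassen's theorem (see Lemma A.1),
$$\Delta(x)=\min\ \mathbb P(G_{x,Z}\not\subseteq G_{x,Y}),\tag{2}$$
where the minimum is over all couplings of $\nu_x$ and $\kappa_x$. No symmetry is required of the coupling.

**Example 3.2.** Let $G=S_n$, let $x$ be the complete graph, and let $Z$ give the nodes independent uniform labels from an alphabet of size $m\ge n$. If $Y$ is a uniform ordering of the nodes, then $\Delta(x)=1-\prod_{i<n}(1-i/m)$. If $Y$ is a uniform node, then $\Delta(x)$ is the probability that no label occurs exactly once.

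**Definition 3.3 (Canonicalizable noise).** A noise is *canonicalizable* if there is an invariant Borel set $\mathcal W\subseteq\mathcal X\times\mathcal Z$ that has a canonicalization function and contains $(x,Z)$ almost surely, for every $x$.

If $G$ acts properly on $\mathcal X$, and in particular if $G$ is compact, then every noise is canonicalizable (Lemma A.2). The definition also allows non-compact stabilizers, as in Example 4.3.

**Theorem 3.4.** *Let $\nu$ be a canonicalizable noise.*

*(a) The noise $\nu$ represents a kernel $\kappa$ if and only if $\kappa$ is equivariant and*
$$G_{x,Z}\preceq G_{x,Y}\qquad\text{for every }x .$$

*(b) For every equivariant $\kappa$,*
$$\min_f\ \mathrm{TV}(\kappa^f_x,\kappa_x)=\Delta(x).$$

*(c) Suppose that $\mathcal Y$ is a finite-dimensional orthogonal representation, and that $\kappa$ is equivariant with finite second moments. Then the quadratic Wasserstein distance satisfies*
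$$\min_f\ W_2^2(\kappa^f_x,\kappa_x)=\min_{\text{couplings of }\nu_x,\,\kappa_x}\ \mathbb E\ \mathrm{dist}\big(Y,\mathcal Y^{G_{x,Z}}\big)^2 .$$

*In each of (b) and (c), a single model attains the minimum at all $x$.*

For the inversion kernel, and for any other free noise, $G_{x,Z}$ is trivial and domination is automatic. Part (a) therefore contains the representation results of Lawrence et al. It makes no properness assumption on $\mathcal Y$.

The difficulty in the proof is that an optimal coupling in (2) need not be symmetric. It cannot in general be averaged over $G_x$, which may be non-compact and even non-amenable. Instead, we use the coupling only to choose the $G_x$-orbit of the output. The symmetry of the noise then distributes the output correctly within that orbit.

**Remark 3.5.** Local compactness is needed. Let the group of all permutations of $\mathbb N$ act on the infinite, co-infinite subsets of $\mathbb N$, and let $\mathcal X$ be a point. These subsets form one orbit, canonicalized by listing a set and its complement in increasing order. Write $B_p$ for the law of a Bernoulli($p$) subset. Then $\nu=\frac12(B_{1/3}+B_{2/3})$ and $\kappa=B_{1/3}$ have the same stabilizer law. But for each seed a model is the identity, complementation or the constant $0$, so $\nu$ does not represent $\kappa$.

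## 4 Method: partial inversion kernels

In this section $G$ acts properly on $\mathcal X$, except in Example 4.3. Theorem 3.4 suggests hiding from the network the part of $\tilde g$ that the target does not need.

**Definition 4.1 (Partial inversion kernel).** Let $\kappa$ be equivariant. Given $x$, draw $\tilde g$ from the inversion kernel. Independently, draw a subgroup $H$ with the law of $G_{\gamma(x),Y'}$, where $Y'\sim\kappa_{\gamma(x)}$. The *partial inversion kernel* $\nu^\kappa_x$ is the law of the coset $\tilde gH$, viewed in the $G$-space of nonempty compact subsets of $G$.

This noise depends on the target only through the law of its stabilizer. When $G_x$ is finite, define the *symmetry-breaking entropy* of a noise at $x$ as the entropy of $Z$ conditional on its $G_x$-orbit. It discounts invariant randomness, which $\epsilon$ already supplies, and is a lower bound for the entropy of $\nu_x$.

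**Theorem 4.2.** *Let $\kappa$ be equivariant.*

*(a) The noise $\nu^\kappa$ represents $\kappa$. Thus $Y\overset{a.s.}{=}f(X,\tilde gH,\epsilon)$ for some model $f$.*

*(b) A noise represents $\kappa$ if and only if it represents $\nu^\kappa$.*

*(c) If $G_x$ is finite, the least symmetry-breaking entropy at $x$ of a noise representing $\kappa$ is*
$$\mathbb E\log[G_x:G_{x,Y}],$$
*and $\nu^\kappa$ attains it.*

By (b), every sufficient noise can simulate the partial inversion kernel, so it is a least sufficient noise. For choosing one node of the complete graph, (c) gives $\log n$, whereas the inversion kernel uses $\log n!$.

**Example 4.3 (The infinite Ising lattice).** Let $G=p4m$ act on $\mathbb Z^2$. Let the input consist of horizontal and vertical couplings $J_1\ne J_2$ and a constant external field. Then $G_x=\mathbb Z^2\rtimes D$, where $D=\{\mathrm{diag}(\pm1,\pm1)\}$, so there is no inversion kernel.

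Let $Z$ be uniform on $\mathbb Z^2/2\mathbb Z^2$. Orbits in $\mathcal X\times\mathcal Z$ are finite, and choosing the least point of each in a Borel linear order canonicalizes them. The group $G_{x,Z}=2\mathbb Z^2\rtimes D$ fixes every spin configuration of period two in both directions. By Theorem 3.4, these two random bits exactly represent every equivariant kernel on such configurations. This includes the ferromagnetic, antiferromagnetic and striped states.

## 5 Symmetry breaking with noise injection

Noise is usually chosen before the target is known, so one wants it to represent every equivariant kernel into the output space. Freeness is sufficient for this. The exact condition is weaker.

**Corollary 5.1 (Universal noise).** *Let $G$ act properly on $\mathcal X$. A noise represents every equivariant kernel from $\mathcal X$ to $\mathcal Y$ if and only if, for all $x\in\mathcal X$ and $y\in\mathcal Y$, the group $G_{x,Z}$ almost surely fixes some point of the orbit $G_xy$.*

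**Example 5.2.** Let $G=O(d)$ and $\mathcal Y=(\mathbb R^d)^k$, and suppose that $\mathcal X$ has a fixed point. Then $m$ independent standard Gaussian vectors form a universal noise if and only if $m\ge\min(k,d)$.

Indeed, for $m\ge d$ the noise is almost surely free. For $m\ge k$, apply the principal orbit theorem to $G_x$ acting on $(\mathbb R^d)^k$: the stabilizer of almost every point is conjugate to a subgroup of every other stabilizer (Bredon, 1972). If $m<\min(k,d)$, then at a fixed input $G_{x,Z}$ fixes only tuples of rank at most $m$.

In particular, one Gaussian vector is universal for predicting a vector in $\mathbb R^3$, although $O(3)$ acts freely at no point of $\mathbb R^3$.

## 6 Symmetry breaking without canonicalization

Theorem 3.4 fails for general noise. Let $G=\mathbb Z$, let $\mathcal X$ be a point, let $Z$ be an i.i.d. uniform sequence, and let $Y$ be uniform on the two alternating spin sequences. Then $\Delta=0$. For a fixed seed, however, the event that a model outputs a given alternating sequence is invariant under the shift by two and disjoint from its shift by one. It has probability zero by ergodicity. The appropriate question for such systems concerns bounded windows of the output.

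Let $S$ be a locally compact, second countable Hausdorff space on which $G$ acts continuously and properly in the topological sense. Examples are Euclidean space under rigid motions, a lattice under its space group, and $G$ itself. In this section outputs are fields:
$$\mathcal Y=C(S,[-1,1]),\qquad (gy)(s)=y(g^{-1}s),$$
with the topology of locally uniform convergence. For compact $L\subseteq S$, let $\mathrm{TV}_L$ be the total variation distance between the laws of the restrictions to $L$. For an input distribution $\mu$, not necessarily invariant, the *local error* is
$$\mathrm{Err}(\nu,\kappa,\mu)=\sup_L\ \inf_f\int\mathrm{TV}_L(\kappa^f_x,\kappa_x)\,\mu(dx).$$

We weaken the inversion kernel to an asymptotically equivariant sequence. This is a Borel form of the usual amenability of an action (Anantharaman-Delaroche and Renault, 2000).

**Definition 6.1.** The action on $\mathcal X$ is *amenable* if there are kernels $p^n$ from $\mathcal X$ to $G$ such that
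$$\theta_n(g,x):=\mathrm{TV}\big(g\,p^n_{g^{-1}x},\,p^n_x\big)\longrightarrow0\qquad\text{for all }g,x .$$

Proper actions are amenable, since the inversion kernel gives $\theta_n=0$. By Reiter's condition, so is every action of an amenable group, with $p^n$ independent of $x$. This covers the Euclidean and crystallographic groups.

**Theorem 6.2.** *(a) If the action on $\mathcal X$ is amenable, then for every noise $\nu$, equivariant kernel $\kappa$ and input distribution $\mu$,*
$$\mathrm{Err}(\nu,\kappa,\mu)=\int\Delta\,d\mu .$$

*(b) If $G$ is not amenable, there are a free $G$-space $\mathcal X$, an invariant distribution $\mu$ and an equivariant kernel $\kappa$, with $S=G$, such that every noise independent of the input has*
$$\Delta\equiv0\qquad\text{and}\qquad\mathrm{Err}(\nu,\kappa,\mu)=1 .$$

*Hence the formula in (a) holds for all input spaces, noises and targets if and only if $G$ is amenable.*

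For an amenable group, then, any almost surely free noise approximates every equivariant kernel on every window, whatever the orbits and stabilizers of the input. For spins on a lattice, the output can be rounded to $\pm1$ without losing equivariance or increasing the error.

## 7 Related work

Bloem-Reddy and Teh (2020) gave a functional representation of equivariant conditional distributions for compact groups, without symmetry breaking. Chiu and Bloem-Reddy (2023) characterized equivariance through the inversion kernel of Kallenberg (2011). Lawrence et al. (2025) turned that characterization into the representation theorem closest to ours, and we reuse their canonicalize-then-sample construction. Their sufficiency results require free noise and proper actions, and they give no error formula.

Using cosets for partial symmetry breaking is an idea of Xie and Smidt (2024), who construct symmetry breaking sets for a prescribed residual subgroup. Cornish (2024) symmetrizes models using equivariant kernels into $G/H$ for a fixed $H$. Goel et al. (2026) obtain subgroup equivariance from an auxiliary input with a prescribed stabilizer. Lin et al. (2026) use orbit types to study the symmetry increase forced on deterministic networks. Here the residual subgroup is random, and the result is a necessary and sufficient condition for matching a conditional law.

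In ergodic theory, the stabilizer of an invariant random point is called an invariant random subgroup (Abért et al., 2014). Tucker-Drob (2015) and, independently, Elek (2012) showed that it classifies measure-preserving actions of a countable amenable group up to mutual local approximation (stable weak equivalence, in Tucker-Drob's formulation). This is the closest precedent for Theorem 6.2(a). Our statement is one-sided and quantitative, holds for locally compact groups, and is conditional on an input of arbitrary law.

Several tools in Appendix A are borrowed. The duality (2) is due to Strassen (1965). Lemma A.5 is a randomized form of the hyperfiniteness theorems of Ornstein and Weiss (1980) and Connes et al. (1981). We prove it by correlated sampling (Kleinberg and Tardos, 2002), in the exponential-clock form analyzed by Angel and Spinka (2019). The example in Theorem 6.2(b) adapts the spin glass of Mattis (1976) and the quotients of Bernoulli shifts studied by Popa (2006). Its analysis uses the familiar spectral gap of non-amenable Bernoulli shifts (see Kechris and Tsankov, 2008).

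## 8 Conclusion

Read as a stochastic order on stabilizers, Curie's Principle describes exactly what an equivariant model can do with a canonicalizable noise. Its failure probability is the least total variation error, and its equality case identifies the least noise a target needs. For amenable actions, the same quantity gives the local error without any canonicalization.

As in the earlier representation theorems, our models are only measurable and use an invariant seed. We make no claim about continuity, computational cost or learnability. Theorem 6.2 characterizes the groups for which the local formula always holds, but not the individual actions for which it holds.

## Appendix A Proofs

We use the following standard facts.

**(F1)** Let $E$ be a Borel subset of the product of a standard Borel space and a Polish space. If its sections in the Polish factor are $\sigma$-compact, then $E$ has a Borel projection and a Borel selection. If they are countable, $E$ is a countable union of Borel graphs (Kechris, 1995, Theorems 18.18 and 18.10).

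**(F2)** Every $G$-space has a compatible Polish topology making the action continuous (Becker and Kechris, 1996, Theorem 5.2.1). Hence stabilizers are closed and $w\mapsto G_w$ is Borel. By (F1), the orbit relation is Borel and carries a Borel map $t$ into $G$ with $t(w,w')w'=w$.

**(F3)** Every $G$-space has a Borel subset meeting each orbit in a nonempty countable set (Kechris, 1992). By (F1), there is a Borel map $\sigma$ with $\sigma(w)\in Gw$ that takes countably many values on each orbit. Moreover, an invariant map into a standard Borel space that separates orbits is countable-to-one on this subset, so it has a Borel right inverse on its image. Together with $t$, such a map yields a canonicalization function.

**(F4)** Kernels between standard Borel spaces can be disintegrated measurably in their parameter. Every kernel $q_w$ is the law of $\phi(w,\epsilon)$ for a Borel $\phi$ (Kallenberg, 2021).

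**(F5)** If $R$ is a closed relation on a compact metric space, the least mass that a coupling of $\alpha$ and $\beta$ gives to the complement of $R$ is $\sup_{A\text{ closed}}[\alpha(A)-\beta(R(A))]$, where $R(A)$ is the image of $A$ under $R$ (Strassen, 1965).

Give $\mathcal Y$ a topology as in (F2), keeping its usual topology for representations and fields. The relation
$$R=\{(K,y)\in\mathrm{Sub}(G)\times\mathcal Y:\ K\subseteq G_y\}$$
is closed, because when $K_n\to K$, each $k\in K$ is a limit of elements $k_n\in K_n$.

We write $w=(x,z)$. A kernel $q$ from $\mathcal X\times\mathcal Z$ to $\mathcal Y$ is *admissible* if $q_w(\mathcal Y^{G_w})=1$ for all $w$. It need not be equivariant. We put $(\nu q)_x=\int q_{x,z}\,\nu_x(dz)$.

### A.1 Proof of Theorem 3.4

**Lemma A.1.** *Let $\nu$ be any noise and $\kappa$ an equivariant kernel.*

*(i) Let $\ell\ge0$ be lower semicontinuous on $\mathrm{Sub}(G)\times\mathcal Y$. The minimum of $\mathbb E\,\ell(G_{x,Z},Y)$ over couplings of $\nu_x$ and $\kappa_x$ is Borel in $x$. There is a kernel $r$ such that $\nu_x(dz)\,r_{x,z}(dy)$ is an optimal coupling for every $x$.*

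*(ii) Equation (2) holds, and some admissible $q$ satisfies $\mathrm{TV}((\nu q)_x,\kappa_x)\le\Delta(x)$ for all $x$.*

*Proof.* (i) Consider couplings $\pi$ of the law of $G_{x,Z}$ with $\kappa_x$. They form a weakly compact set, and $\pi\mapsto\int\ell\,d\pi$ is lower semicontinuous. By Prokhorov's theorem, the optimal value is lower semicontinuous in the two marginals, hence Borel in $x$. The set of pairs $(x,\pi)$ with $\pi$ optimal is therefore Borel, with nonempty compact sections. Select $\pi_x$ by (F1), disintegrate it over the subgroup $K$ by (F4), and substitute $K=G_{x,z}$ to obtain $r$.

(ii) Under any coupling, and for any upward closed $\mathcal U$,
$$\mathbb P(G_{x,Z}\in\mathcal U)-\mathbb P(G_{x,Y}\in\mathcal U)\le\mathbb P(G_{x,Z}\not\subseteq G_{x,Y}).$$
For the reverse inequality in (2), apply (F5) to inclusion on $\mathrm{Sub}(G)$. The image of a closed set $A$ is compact, upward closed and contains $A$, so the supremum in (F5) is at most $\Delta(x)$. A coupling of the two stabilizers lifts to a coupling of $Z$ and $Y$ by disintegration. This proves (2).

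Now take $\ell=1_{R^c}$ in (i), noting that $G_{x,z}\subseteq G_y$ if and only if $G_{x,z}\subseteq G_{x,y}$. Define $q_w$ by drawing $y\sim r_w$ and replacing it by $0$ if $G_w$ does not fix it. At the input $x$, a replacement occurs with probability $\Delta(x)$. ∎

**Lemma A.2.** *If $G$ acts properly on $\mathcal X$, then $\mathcal X\times\mathcal Z$ has a canonicalization function for every $G$-space $\mathcal Z$, and the inversion kernel is Borel.*

*Proof.* Send $w$ to the normalization of the finite measure $\int b(gx)\,\delta_{gw}\,dg$. Replacing $w$ by $hw$ multiplies this measure by a value of the modular function, so the normalization is invariant. It is carried by $Gw$, so it separates orbits, and (F3) applies.

For the second claim, let $p_x$ be the law of $g^{-1}$ when $g$ has density proportional to $b(gx)$. Then $p_{hx}=hp_x$. For $k\sim p_x$, the law of $k\,\tau(k^{-1}x)$ is a Borel equivariant kernel carried by $G_x\tau(x)$. Being $G_x$-invariant, it is uniform on that coset. ∎

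**Lemma A.3 (Matching orbits).** *Let $\nu$ be canonicalizable. Then $\mathcal X$ has a Borel orbit representative map $x\mapsto\bar x$. For every admissible $q$, there is a model $f$ with the following property. Whenever $x=\bar x$, there are jointly defined $\hat Y\sim\kappa^f_x$, $Y'\sim(\nu q)_x$ and a random $h\in G_x$ with $\hat Y=hY'$.*

*Proof.* Let $\tau,\gamma$ canonicalize $\mathcal W$. The law of $\gamma(x,Z)$, for $Z\sim\nu_x$, is an invariant function of $x$ and is carried by $Gx\times\mathcal Z$. It thus separates the orbits of $\mathcal X$, and (F3) gives $x\mapsto\bar x$.

For each $x$, draw $Z'\sim\nu_x$ and then $Y'\sim q_{x,Z'}$. Put
$$C=\gamma(x,Z'),\qquad V=\tau(x,Z')^{-1}Y' .$$
By admissibility, $G_C$ fixes $V$ almost surely. By (F4), there is a Borel $\phi$ such that the law of $\phi(x,c,\epsilon)$ is a conditional law of $V$ given $C=c$. Replace $\phi(x,c,u)$ by $0$ wherever $G_c$ does not fix it. The result is still a version of that conditional law. Define
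$$f(w,u)=\tau(w)\,\phi(\bar x,\gamma(w),u)\quad\text{on }\mathcal W,\qquad f=0\quad\text{off }\mathcal W .$$
The element $\tau(gw)^{-1}g\tau(w)$ lies in $G_{\gamma(w)}$, which fixes the value of $\phi$. Hence $f(gw,u)=gf(w,u)$.

Now let $x=\bar x$. Draw $Z$ from the conditional law of $Z'$ given $C$, conditionally independently of $(Z',Y')$. Then $Z\sim\nu_x$ and $\gamma(x,Z)=C$. Given $Z$, the variable $V$ has the law of $\phi(x,C,\epsilon)$. Therefore $\hat Y=\tau(x,Z)V$ has law $\kappa^f_x$. Finally, $\hat Y=hY'$ for $h=\tau(x,Z)\tau(x,Z')^{-1}$. This element maps $(x,Z')$ to $(x,Z)$, so it lies in $G_x$. ∎

**Lemma A.4.** *Let $\alpha,\beta$ be probability measures on $\mathcal Y$ invariant under a closed subgroup $K$. Then $\mathrm{TV}(\alpha,\beta)=\alpha(B)-\beta(B)$ for some Borel set $B$ with $kB=B$ for all $k\in K$.*

*Proof.* Let $m=\alpha+\beta$. The set $A=\{d\alpha/dm>1/2\}$ attains the total variation distance. For each $k\in K$, invariance gives $1_A(ky)=1_A(y)$ for $m$-almost every $y$. By Fubini's theorem, $A$ agrees up to an $m$-null set with the Borel set
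$$B=\{y:\ ky\in A\text{ for Haar-almost every }k\in K\}.$$
Right translations preserve Haar-null sets, so $B$ is invariant. ∎

*Proof of Theorem 3.4.* (b) Let $f$ be any model and $\hat Y=f(x,Z,\epsilon)$. For upward closed $\mathcal U$, equation (1) gives
$$\mathbb P(G_{x,Z}\in\mathcal U)\le\mathbb P(G_{x,\hat Y}\in\mathcal U)\le\mathbb P(G_{x,Y}\in\mathcal U)+\mathrm{TV}(\kappa^f_x,\kappa_x).$$
So the error is at least $\Delta(x)$.

For the upper bound, take $q$ from Lemma A.1(ii) and then $f$ from Lemma A.3. Let $x=\bar x$. Both $\kappa^f_x$ and $\kappa_x$ are $G_x$-invariant, so Lemma A.4 gives a $G_x$-invariant set $B$ attaining their distance. Since $\hat Y=hY'$ with $h\in G_x$, we have $\kappa^f_x(B)=(\nu q)_x(B)$. Thus
$$\mathrm{TV}(\kappa^f_x,\kappa_x)=(\nu q)_x(B)-\kappa_x(B)\le\Delta(x).$$
The first and last terms are invariant functions of $x$, so the bound holds everywhere.

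(a) This follows from (b) and the equivariance of every $\kappa^f$.

(c) Put $\ell(K,y)=\mathrm{dist}(y,\mathcal Y^K)^2$, and let $P_K$ be the orthogonal projection onto $\mathcal Y^K$. If $(K_n,y_n)\to(K,y)$, the points $P_{K_n}y_n$ are bounded and their limit points lie in $\mathcal Y^K$. So $\ell$ is lower semicontinuous. The map $(K,y)\mapsto P_Ky$ is Borel, because its graph is described by the Borel conditions $(K,v)\in R$ and $\|y-v\|^2=\ell(K,y)$.

Any coupling of $Y$ with $\hat Y=f(x,Z,\epsilon)$ extends to include $Z$. Then $\|Y-\hat Y\|^2\ge\ell(G_{x,Z},Y)$ by (1), which is the lower bound.

For the upper bound, take $r$ from Lemma A.1(i), let $q_w$ be the image of $r_w$ under $P_{G_w}$, and apply Lemma A.3. At $x=\bar x$, extend the coupling of that lemma by a variable $Y\sim\kappa_x$ for which $\mathbb E\|Y-Y'\|^2$ is the optimal cost. Let $k$ be an independent Haar element of the closure of the image of $G_x$ in the orthogonal group. This compact group preserves $\kappa_x$ and $\kappa^f_x$. Hence $kY\sim\kappa_x$. Also $kY'=(kh^{-1})\hat Y\sim\kappa^f_x$, because $kh^{-1}$ is Haar distributed and independent of $\hat Y$. The pair $(kY,kY')$ has the required cost. Invariance extends the bound to all $x$. ∎

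### A.2 Proof of Theorem 4.2

The law of $H$ depends only on $\gamma(x)$, so $\nu^\kappa$ is equivariant. Realize $H$ as $G_{\gamma(x),Y'}$. Since $\tilde g\gamma(x)=x$, we have $\tilde gY'\sim\kappa_x$ and
$$G_{x,\tilde gH}=\tilde gH\tilde g^{-1}=G_{x,\tilde gY'} .$$
So $\nu^\kappa$ and $\kappa$ have the same stabilizer law at every $x$. Parts (a) and (b) follow from Theorem 3.4(a) and Lemma A.2.

For (c), the law $\nu_x$ of any noise is $G_x$-invariant. Given its orbit, $Z$ is therefore uniform on $[G_x:G_{x,Z}]$ points, and the symmetry-breaking entropy is $\mathbb E\log[G_x:G_{x,Z}]$. If the noise represents $\kappa$, this is at least $\mathbb E\log[G_x:G_{x,Y}]$ by (1). Equality holds for $\nu^\kappa$. ∎

### A.3 Proof of Corollary 5.1

Fix $x,y$, and let $\tilde g_{x'}$ be a draw from the inversion kernel at $x'$. The kernel sending $x'$ to the law of $\tilde g_{x'}\tau(x)^{-1}y$ is equivariant, and at $x$ it is carried by $G_xy$. If the noise represents it, (1) gives the stated condition.

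Conversely, assume the condition. Let $\kappa$ be equivariant, fix $x$, and take $Z\sim\nu_x$ and $Y\sim\kappa_x$ independent. The set $\{h\in G_x:G_{x,Z}\subseteq G_{hY}\}$ is compact. By (F1) and Fubini's theorem, it is almost surely nonempty and has a measurable selection $h$. For an independent Haar element $k$ of $G_x$, the pair $(kZ,khY)$ couples $\nu_x$ with $\kappa_x$, and $G_{x,kZ}\subseteq G_{x,khY}$. So $\Delta(x)=0$, and Theorem 3.4(a) applies. ∎

### A.4 Proof of Theorem 6.2(a)

In this subsection $\mathcal W=\mathcal X\times\mathcal Z$, and $W=(X,Z)$ has law $\mu(dx)\,\nu_x(dz)$. We first use the seed to canonicalize approximately. We then show how to make a nearly equivariant map exactly equivariant.

**Lemma A.5 (Approximate canonicalization).** *Suppose the action on $\mathcal X$ is amenable. Let $Q\subseteq G$ be compact, let $\delta>0$, and let $\eta$ be uniform and independent of $W$. There is a Borel $\tau:\mathcal W\times(0,1)\to G$ such that $\gamma(w,\eta)=\tau(w,\eta)^{-1}w$ satisfies*
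$$\mathbb E\,\big|\{g\in Q:\gamma(g^{-1}W,\eta)\ne\gamma(W,\eta)\}\big|<\delta .$$

*Proof.* By dominated convergence, choose $n$ with $2\,\mathbb E\int_Q\theta_n(g,X)\,dg<\delta$. Take $\sigma$ from (F3), and let $m_w$ be the law of $\sigma(h^{-1}w)$ for $h\sim p^n_x$. This measure is purely atomic and carried by $Gw$. The measure $m_{g^{-1}w}$ is the image of $g\,p^n_{g^{-1}x}$ under the same map $h\mapsto\sigma(h^{-1}w)$. Hence
$$\mathrm{TV}(m_{g^{-1}w},m_w)\le\theta_n(g,x).\tag{3}$$

Identify $\mathcal W$ with a Borel subset of $[0,1)$. From $\eta$, generate independent standard exponential variables $E_I$, one for each dyadic interval $I$ of length $2^{-k}$. For a purely atomic probability measure $m$, select the interval minimizing $E_I/m(I)$, and let $v_k(m)$ be the heaviest atom of $m$ in it. Break all ties to the left. By (F1) the atoms of $m_w$ can be listed by Borel functions, so $v_k(m_w)$ is Borel in $(w,\eta)$.

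Let $m,m'$ be purely atomic, with $d=\mathrm{TV}(m,m')$. If both give $I$ positive mass, the probability that both select $I$ is
$$\Big(\sum_J\max\Big\{\frac{m(J)}{m(I)},\frac{m'(J)}{m'(I)}\Big\}\Big)^{-1}\ \ge\ \frac{\min\{m(I),m'(I)\}}{1+d}.$$
For large $k$, a fixed common atom $v$ is the heaviest atom of its interval under both measures. Summing over the common atoms with Fatou's lemma gives
$$\liminf_k\ \mathbb P\big(v_k(m)=v_k(m')\big)\ \ge\ \sum_v\frac{\min\{m(\{v\}),m'(\{v\})\}}{1+d}=\frac{1-d}{1+d}\ \ge\ 1-2d .$$
By (3) and the reverse Fatou lemma, $\gamma(w,\eta)=v_k(m_w)$ satisfies the required bound for large $k$. Put $\tau(w,\eta)=t(w,\gamma(w,\eta))$. ∎

**Lemma A.6 (Restoring equivariance).** *For each compact $L\subseteq S$, there are a compact $Q\subseteq G$ and $a>0$ with the following property. For every Borel $f_0:\mathcal W\times(0,1)\to\mathcal Y$, there is a model $f$ such that $f(w,u)$ and $f_0(w,u)$ agree on $L$ whenever*
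$$\big|\{g\in Q:\ gf_0(g^{-1}w,u)\ne f_0(w,u)\}\big|<a .\tag{4}$$

*Proof.* We suppress $u$. The proper action on $S$ has a cutoff function (Bourbaki, 2004, Chapter VII, §2.4). This is a continuous $\chi\ge0$ with $\int\chi(h^{-1}s)\,dh=1$ for all $s$, whose support meets $GL'$ in a compact set for every compact $L'$. By properness,
$$Q_0=\{h:\ h^{-1}L\cap\operatorname{supp}\chi\ne\emptyset\}$$
is compact. Fix a compact neighborhood $N$ of the identity, and put $Q=Q_0N$ and $a=|N|/2$.

Let $f_1(w)$ be the value that $g\mapsto gf_0(g^{-1}w)$ takes on a subset of $N$ of measure greater than $a$, or $0$ if there is no such value. There is at most one such value, and $f_1$ is Borel by (F1). Define
$$f(w)(s)=\int\chi(h^{-1}s)\,\big(hf_1(h^{-1}w)\big)(s)\,dh .$$
This field takes values in $[-1,1]$ and is continuous by dominated convergence. The map $f$ is Borel, and the substitution $h\mapsto gh$ shows that $f(gw)(gs)=f(w)(s)$.

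Suppose (4) holds and $h\in Q_0$. Then $gf_0(g^{-1}w)=f_0(w)$ on a subset of $hN$ of measure greater than $a$. By left invariance of Haar measure, $f_1(h^{-1}w)=h^{-1}f_0(w)$. For $s\in L$ only elements $h\in Q_0$ contribute to the integral, so $f(w)(s)=f_0(w)(s)$. ∎

*Upper bound.* Fix $L$ and $\delta>0$. Take $Q,a$ from Lemma A.6, then $\tau,\gamma$ from Lemma A.5, and $q$ from Lemma A.1(ii). Define
$$q^n_w=\int h\,q_{h^{-1}w}\ p^n_x(dh).$$
This kernel is admissible. Equivariance of $\nu$ gives $(\nu q^n)_x=\int h(\nu q)_{h^{-1}x}\,p^n_x(dh)$. Since $\kappa$ is equivariant and $\Delta$ is invariant,
$$\mathrm{TV}\big((\nu q^n)_x,\kappa_x\big)\le\Delta(x).\tag{5}$$
As in (3), we also have
$$\mathrm{TV}\big(g\,q^n_{g^{-1}w},\,q^n_w\big)\le\theta_n(g,x).\tag{6}$$

Split $\epsilon$ into independent uniform variables $\eta,\epsilon'$. By (F4), choose $\phi$ with $\phi(w,\epsilon')\sim q^n_w$, and replace its values by $0$ wherever $G_w$ does not fix them. Put
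$$f_0(w,\epsilon)=\tau(w,\eta)\,\phi\big(\gamma(w,\eta),\epsilon'\big).$$
Given $(w,\eta)$, this has law $g\,q^n_{g^{-1}w}$ with $g=\tau(w,\eta)$. By (5) and (6), the law of $f_0(W,\epsilon)$ given $X$ is at expected total variation distance at most
$$\int\Delta\,d\mu+\mathbb E\,\theta_n(\tau(W,\eta),X)$$
from $\kappa_X$.

Suppose that $\gamma(g^{-1}w,\eta)=\gamma(w,\eta)=c$. Both $g\tau(g^{-1}w,\eta)$ and $\tau(w,\eta)$ map $c$ to $w$, so they agree on $\mathcal Y^{G_c}$. Hence $gf_0(g^{-1}w,\epsilon)=f_0(w,\epsilon)$. By Lemma A.5 and Markov's inequality, (4) fails at $(W,\epsilon)$ with probability at most $\delta/a$. The model of Lemma A.6 therefore satisfies
$$\int\mathrm{TV}_L(\kappa^f_x,\kappa_x)\,\mu(dx)\le\int\Delta\,d\mu+\mathbb E\,\theta_n(\tau(W,\eta),X)+\frac\delta a .$$
With $\tau$ fixed, the middle term tends to zero as $n\to\infty$. Then let $\delta\to0$.

*Lower bound.* Take increasing compact sets $L_j$ whose interiors cover $S$. Let $R_j$ consist of the pairs $(K,y)$ such that $y(ks)=y(s)$ whenever $k\in K$ and $s,ks\in\operatorname{int}L_j$. These relations are closed for the same reason as $R$, and they decrease to $R$. Let $\Delta_j(x)$ be the least mass of $R_j^c$ under a coupling of $G_{x,Z}$ and $Y$. It increases with $j$ and is Borel by Lemma A.1.

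Membership in $R_j$ depends on $y$ only through its restriction to $L_j$. For any model, couple the restrictions of $f(x,Z,\epsilon)$ and $Y$ maximally. Equation (1) then gives $\Delta_j(x)\le\mathrm{TV}_{L_j}(\kappa^f_x,\kappa_x)$.

Fix $x$, and let $\pi$ be a weak limit point of optimal couplings $\pi_j$. For $i\le j$ we have $\pi_j(R_i^c)\le\Delta_j(x)$. Since $R_i^c$ is open, $\pi(R_i^c)\le\lim_j\Delta_j(x)$. Letting $i\to\infty$ and using (2) gives $\Delta(x)\le\lim_j\Delta_j(x)$. By monotone convergence, $\mathrm{Err}(\nu,\kappa,\mu)\ge\int\Delta\,d\mu$. ∎

### A.5 Proof of Theorem 6.2(b)

The input will reveal a random field up to a global sign, and the target will be that field with a uniform sign.

*Construction.* Choose a continuous $\psi>0$ on $G$ such that
$$\int\sup_{s\in L}\psi(g^{-1}s)\,dg<\infty\qquad\text{for every compact }L .$$
For instance, take compactly supported continuous $\psi_j:G\to[0,1]$ whose positivity sets cover $G$, and $L_j$ as above. Then put
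$$\psi=\sum_j\frac{2^{-j}\,\psi_j}{1+|L_j(\operatorname{supp}\psi_j)^{-1}|}.$$

Let $\Pi$ be a Poisson process on $G\times[-1,1]$ with intensity $dg\,dt$. The group acts on the first coordinate, and we call $t$ the mark. Write $-\omega$ for the configuration $\omega$ with all marks negated. Let $\Omega$ consist of the nonempty locally finite configurations whose marks are nonzero and distinct in absolute value, and which satisfy
$$\sum_{(g,t)\in\omega}\ \sup_{s\in L}\psi(g^{-1}s)<\infty\qquad\text{for every compact }L .$$
This is an invariant Borel set. A non-amenable group has infinite Haar measure, so $\Pi\in\Omega$ almost surely. For $\omega\in\Omega$, put
$$y_\omega(s)=\tanh\sum_{(g,t)\in\omega}t\,\psi(g^{-1}s).$$
This field is continuous, with $y_{g\omega}=gy_\omega$ and $y_{-\omega}=-y_\omega$. Given the positions, the marks are independent and atomless. Hence $y_\Pi(s)\neq0$ almost surely, for each $s$.

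Let $\mathcal X$ be the standard Borel space of pairs $[\omega]=\{\omega,-\omega\}$, let $\mu$ be the law of $[\Pi]$, and let
$$\kappa_{[\omega]}=\tfrac12\big(\delta_{y_\omega}+\delta_{-y_\omega}\big).$$
This kernel is equivariant. An element fixing $[\omega]$ fixes the position of every point, because the absolute marks are distinct, so it is the identity. The action on $\mathcal X$ is thus free, and $\Delta\equiv0$ for every noise.

*Error bound.* Let $Z$ be an invariant noise independent of $\Pi$, and let $f$ be a model. Put
$$\hat Y=f([\Pi],Z,\epsilon),\qquad\xi_s=\operatorname{sign}\big(\hat Y(s)\,y_\Pi(s)\big),$$
with $\operatorname{sign}0=0$. Let $\rho$ be the unitary representation of $G$ on $L^2(\Pi,Z,\epsilon)$ induced by the action. Equivariance gives $\xi_s=\rho(s)\xi_e$. Negating the marks preserves the law of $\Pi$, leaves $\hat Y$ unchanged and negates $\xi_e$. Therefore
$$\xi_e\in L^2_0(\Pi)\otimes L^2(Z,\epsilon),$$
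where $L^2_0$ denotes the functions of mean zero.

The Fock space representation embeds $L^2_0(\Pi)$ equivariantly in $\bigoplus_{k\ge1}L^2(G\times[-1,1])^{\otimes k}$ (Last and Penrose, 2017, Chapter 18). By Fell's absorption principle, the tensor product of the left regular representation $\lambda$ with any unitary representation is a multiple of $\lambda$ (Bekka et al., 2008, Appendix E). So $\xi_e$ lies in a subrepresentation of a multiple of $\lambda$. Since $|\xi_e|\le1$, every probability density $p$ on $G$ satisfies
$$\Big\|\int p(s)\,\xi_s\,ds\Big\|_2\le\|\lambda(p)\| .$$

Let $p$ have compact support $L$, and let $A$ be the event that the restriction of $\hat Y$ to $L$ equals that of $y_\Pi$ or of $-y_\Pi$. By Fubini's theorem, $y_\Pi$ is almost surely nonzero almost everywhere. So on $A$ the integral above is almost surely $\pm1$, and $\mathbb P(A)\le\|\lambda(p)\|^2$. The target gives these two restrictions probability one. Hence, for every model,
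$$\int\mathrm{TV}_L(\kappa^f_x,\kappa_x)\,\mu(dx)\ \ge\ 1-\|\lambda(p)\|^2 .$$

A locally compact group is amenable if and only if $\|\lambda(p)\|=1$ for every probability density $p$ (Bekka et al., 2008, Appendix G). Here some $p$ therefore has $\|\lambda(p)\|<1$, and by approximation in $L^1$ we may take it to have compact support. Its convolution powers have compact support and operator norms tending to zero. Thus $\mathrm{Err}(\nu,\kappa,\mu)=1$. ∎
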